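# ATTAINABLE LIMIT LAWS FOR THE SLICED INVERSE REGRESSION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Ng (1995) showed that the slicing estimator of $\Lambda=E(\mathrm{Cov}(x|y))$ with $c$ observations per slice is asymptotically normal, with a covariance that exceeds the information bound by a term proportional to $1/(c-1)$. We ask how much of this excess can be removed by an arbitrary, possibly randomized, estimator. We assume finite fourth moments, a tail condition, and total variation of order $r$ for the inverse regression curve. For $r<3/4$ the bound is attained, and for $r>3/4$ no estimator is root $n$ consistent throughout the class. At $r=3/4$ slices of fixed size come arbitrarily close to the bound, but no estimator attains it throughout the class, even pointwise. We determine exactly which fixed laws can then occur as the extra factor in the convolution theorem. For example, no law of bounded support can, and the law with density proportional to $\exp(-\|z\|^q)$ can if and only if $q\le4$.

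*Key words and phrases:* Convolution theorem, eigenvalues, information bound, sliced inverse regression, total variation of order $r$.

## 1. Introduction

Li (1991) introduced sliced inverse regression to find the directions $\beta_1,\dots,\beta_K\in R^p$ in the model

$$y=g(\beta_1^\top x,\dots,\beta_K^\top x,\epsilon),\tag{1.1}$$

where the link $g$ is unspecified and the error $\epsilon$ is independent of $x$. One form of the method rests on an eigen analysis of

$$\Lambda=E(\mathrm{Cov}(x|y)).\tag{1.2}$$

To estimate $\Lambda$, one sorts the sample by $y$, cuts it into slices of $c$ observations, and averages the sample covariance matrices of the slices.

Hsing and Carroll (1992) proved asymptotic normality for $c=2$. Zhu and Ng (1995) treated every fixed $c$, assuming that $m(y)=E(x|y)$ has total variation of order $1/4$. Their limiting covariance has the form $\Sigma+\Gamma/(c-1)$, where $\Sigma$ is the nonparametric information bound. They remarked that $\Sigma$ is reached in the repeated limit, first in $n$ and then in $c$. Under other conditions they also reached it in a single limit, with $c=c_n\to\infty$. Later work has largely concerned growing dimension and the estimation of the directions; see Zhu, Miao and Peng (2006) and Lin, Zhao and Liu (2018).

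The functional (1.2) is also studied in sensitivity analysis. Klein and Rochet (2023) reach the variance bound by averaging a growing number of rank statistics, under Lipschitz conditions. Dette and Han (2026) reach it by cross-fitting when $m$ can be estimated with error $o_P(n^{-1/4})$. For bounded variables, Chhaibi, Gamboa and Pellegrini (2026) prove a central limit theorem for the nearest neighbour statistic with an explicit bias term and no smoothness assumption.

Lower bounds for such functionals go back to Bickel and Ritov (1988), who found that the root $n$ rate is lost below smoothness $1/4$. Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) extended this to conditional covariances. Ritov and Bickel (1990) gave models in which a finite information bound is not attained because no polynomial rate is possible. Closest to our problem, Efromovich and Low (1996a, b) showed that adaptation to unknown smoothness increases the maximum risk for quadratic functionals in the irregular range, which extends up to smoothness $1/4$.

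In this paper we show that the two limits of Zhu and Ng are not equivalent. Their theorem for fixed $c$ extends to total variation of order $3/4$, so on that class the infimum of the achievable asymptotic covariances is $\Sigma$. Yet no estimator has the limit $N(0,\Sigma)$ at every member of the class. Here the order is known, the root $n$ rate is available, and no uniformity or regularity is required of the estimator. Our main result is a necessary and sufficient condition on a law $\nu$ for $N(0,\Sigma)*\nu$ to be the limit of some estimator throughout the class. We know of no earlier characterization of this kind.

## 2. Assumptions and Main Results

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent with law $P$. Put $\varepsilon=x-m(y)$ and $V(y)=\mathrm{Cov}(x|y)$. Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with inner product $\langle A,B\rangle=\mathrm{tr}(AB)$ and norm $\|\cdot\|$. We write $S\succeq0$ if $S$ is positive semidefinite. Covariances of random matrices are regarded as operators on $\mathbb S$. Define

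$$\Sigma=\Sigma_P=\mathrm{Cov}(\varepsilon\varepsilon^\top),\qquad \Gamma A=2E\{V(y)AV(y)\}.\tag{2.1}$$

For $r>0$, let $\mathcal P_r$ be the class of laws satisfying three conditions:

(i) $E\|x\|^4<\infty$.

(ii) $m$ has total variation of order $r$. That is, for each $B>0$,
$$\sup_{-B\le t_1\le\dots\le t_k\le B}\ \sum_{i<k}\|m(t_{i+1})-m(t_i)\|=o(k^r)\quad\text{as }k\to\infty.$$

(iii) There are $B_0>0$ and a non-decreasing function $M$ such that $\|m(t)-m(t')\|\le|M(t)-M(t')|$ whenever $t,t'\ge B_0$ or $t,t'\le-B_0$, and
$$M^4(t)P(y\ge t)+M^4(-t)P(y\le-t)\to0\quad\text{as }t\to\infty.$$

For $r=1/4$ these are the first three conditions of Theorem 1 of Zhu and Ng (1995), written so as to cover both tails and atoms of $y$.

Denote by $\Lambda_n(c)$ the slicing estimator with $c\ge2$ observations per slice and divisor $c-1$ within each slice. Ties in $y$ are broken by the sampling index. Whenever a slice size does not divide $n$, we first drop the last few observations in sampling order. Only $o(n)$ observations are ever dropped, so limit laws are unaffected.

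The first theorem, a fairly direct extension of earlier work, fixes the benchmark.

**Theorem 1.** *If $P\in\mathcal P_{3/4}$ and $c\ge2$ is fixed, then*
$$\sqrt n\{\Lambda_n(c)-\Lambda\}\xrightarrow{L}N\Big(0,\ \Sigma+\frac{\Gamma}{c-1}\Big).\tag{2.2}$$

The second term agrees with formula (2.7) of Zhu and Ng for the variance of a diagonal entry, which is the case they compute. Other entries require the form (2.1). For instance, if $V\equiv I$, an off-diagonal entry has excess variance $1/(c-1)$ rather than zero.

From now on an *estimator* is any sequence $T_n$ of $\mathbb S$-valued statistics, which may use auxiliary randomization. Call a probability law $\nu$ on $\mathbb S$ *attainable on* $\mathcal P_r$ if a single estimator satisfies

$$\sqrt n\{T_n-\Lambda(P)\}\xrightarrow{L}N(0,\Sigma_P)*\nu\quad\text{for every }P\in\mathcal P_r.\tag{2.3}$$

Attaining the information bound corresponds to the point mass $\nu=\delta_0$. The decisive property of $\nu$ is the following.

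**Condition (T).** For every open ball $O\subset\mathbb S$ with $\nu(O)>0$ there is $C<\infty$ such that
$$\nu(O-S)\ge\exp\{-C(1+\|S\|^4)\}\quad\text{for all }S\succeq0.\tag{2.4}$$

**Theorem 2.**

(a) *If $r<3/4$, every law is attainable on $\mathcal P_r$.*

(b) *A law is attainable on $\mathcal P_{3/4}$ if and only if it satisfies* (T).

(c) *If $r>3/4$, no estimator is root $n$ consistent at every $P\in\mathcal P_r$. Hence no law is attainable.*

Part (b) is the main result. Parts (a) and (c) express the familiar barrier at smoothness $1/4$ in the present scale.

Condition (T) excludes $\delta_0$ and every other law of bounded support. It admits every nonsingular normal law, and also $(1-\eta)\delta_0+\eta N(0,I)$ for any $0<\eta<1$. It admits the density proportional to $\exp(-\|z\|^q)$, $q>0$, exactly when $q\le4$. The condition is one-sided: for $p=1$ the law of minus an exponential variable is attainable, while the exponential law is not.

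The fourth power has a simple explanation. The class allows $m$ to oscillate on the scale $c/n$ with amplitude nearly $(c/n)^{1/4}$. This lowers $\sqrt n\Lambda$ by an amount $t$ of order $\sqrt c$. Pure noise imitates such an oscillation with probability about $\exp(-c^2)=\exp(-t^4)$.

The lower bound persists when $\nu$ may depend on $P$, and it needs only bounded variables. For $0<s\le1/4$, let $\mathbb B_s$ be the closure of the polynomials on $[0,1]\times[-1,1]^p$ in the norm

$$\|f\|_s=\sup|f|+\sup_{x,\ y\ne y'}\frac{|f(y,x)-f(y',x)|}{|y-y'|^s}.$$

Let $\mathcal F_s$ consist of the laws whose density with respect to the uniform law is a strictly positive element of $\mathbb B_s$. It is an open subset of a closed affine subspace, and hence a Baire space. We shall see that $\mathcal F_s\subset\mathcal P_{1-s}$. A subset is *residual* if it contains a countable intersection of open dense sets; such a subset is dense. Finally, put

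$$\Lambda_n^\circ=\frac1n\sum_{i=1}^n\varepsilon_i\varepsilon_i^\top,\qquad Z_n=\sqrt n(\Lambda_n^\circ-\Lambda),\qquad R_n=R_n(P)=\sqrt n(T_n-\Lambda_n^\circ).$$

Thus $Z_n\xrightarrow{L}N(0,\Sigma)$, and $R_n$ is the excess error of $T_n$.

**Theorem 3.**

(a) *Suppose that $T_n$ is root $n$ consistent at every $P\in\mathcal F_{1/4}$. Then for each $P$ in an open dense subset of $\mathcal F_{1/4}$ there is $C<\infty$ such that*
$$\liminf_nP(\|R_n\|>t)\ge\exp\{-C(1+t^4)\}\quad\text{for all }t>0.$$

(b) *Suppose that $\sqrt n\{T_n-\Lambda(P)\}$ has a limit law $L_P$ at every $P\in\mathcal F_{1/4}$. Then for each $P$ in a residual subset, $L_P=N(0,\Sigma_P)*\nu_P$ with $\nu_P$ satisfying* (T).

In particular, an estimator with $R_n=o_P(1)$ at every positive polynomial density fails to be root $n$ consistent somewhere in $\mathcal F_{1/4}$. This applies to every rule for choosing $c$ from the data. The unfavourable law must depend on the estimator: by Theorem 1 and a diagonal argument, the bound is attained on any countable subfamily with a suitable $c_n\to\infty$.

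The same gap occurs for eigenvalues in model (1.1). Let $(y,x_1)$ range over the family $\mathcal F_{1/4}$ for one covariate. Let $x_2,\dots,x_p$ be independent centered normal variables with variances $2,\dots,p$, independent of $(y,x_1)$. These laws satisfy (1.1) with $K=1$, as well as the linearity condition of Li (1991), and $\Lambda$ has distinct eigenvalues.

**Theorem 4.** *In this family, for every fixed $c\ge2$,*
$$\sqrt n\{\lambda_{\min}(\Lambda_n(c))-\lambda_{\min}(\Lambda)\}\xrightarrow{L}N\Big(0,\ \sigma^2+\frac{2EV_{11}^2(y)}{c-1}\Big),$$
*where $\sigma^2=\mathrm{Var}[\{x_1-E(x_1|y)\}^2]$. No estimator of $\lambda_{\min}(\Lambda)$ has the root $n$ limit $N(0,\sigma^2)$ at every member of the family.*

We claim no such gap for the estimation of the space spanned by the $\beta$'s. The estimators constructed for Theorem 2(b) are randomized and serve only to show that (T) is exact.

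## 3. Proofs

We first analyse the slicing estimators, then prove the lower bounds, and last construct estimators with prescribed limits.

### 3.1. The slicing estimators

Here and in Section 3.3, $m_i$, $V_i$ and $\varepsilon_i$ refer to the $i$th observation in the order of $y$. Write $E_y$ for expectation given all the responses. Under it the $\varepsilon_i$ are independent and centered. Put $w_i=\mathrm{tr}\,V_i$. By (i), $n^{-1}\sum w_i^2=O_P(1)$ and $\max w_i=o_P(\sqrt n)$.

For a partition $\pi$ into slices, let $SS(\pi)$ be the within-slice sum of squares of the $m_i$. We write $SS(c)$ for equal slices of size $c$.

**Lemma 1.** *If $P\in\mathcal P_{3/4}$, then $\max_c(nc)^{-1/2}SS(c)=o_P(1)$, the maximum being over the divisors $c\le\sqrt n$ of $n$.*

**Proof.** Since $SS^{1/2}$ is a seminorm in $m$, we may treat separately the products of $m$ with the indicators of $[-B_0,B_0]$, $(B_0,\infty)$ and $(-\infty,-B_0)$.

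Suppose (ii) holds with some $r>1/2$. The middle piece is bounded, and its diameters on any $k$ slices sum to at most $v(k)=o(k^r)$. The $k$th largest diameter is therefore at most $v(k)/k$. On $H$ slices of size $c$, this piece contributes at most

$$c\sum_{k\le H}v(k)^2/k^2=c\cdot o(H^{2r-1}).\tag{3.1}$$

For $r=3/4$ and $H=n/c\ge\sqrt n$, this is $o(\sqrt{nc})$ uniformly in $c$.

The norm and the increments of the right piece are dominated by those of the non-decreasing function
$$\bar M(t)=\{\|m(B_0)\|+M(t)-M(B_0)\}1(t>B_0).$$
Write $y_{(n+1-i)}=F^{-1}(1-u_{(i)})$, where $F$ is the distribution function of $y$ and the $u_{(i)}$ are uniform order statistics. Since $P\{y\ge F^{-1}(1-u)\}\ge u$, condition (iii) gives $u\bar M^4(F^{-1}(1-u))\to0$ as $u\to0$. Also $\max_ii/(nu_{(i)})=O_P(1)$. Hence

$$\max_{i\le\sqrt n}(i/n)^{1/4}\bar M(y_{(n+1-i)})=o_P(1).\tag{3.2}$$

The top slice contributes at most $\sum_{i\le c}\bar M^2(y_{(n+1-i)})$. The diameters on the other slices sum to at most $\bar M(y_{(n+1-c)})$, so those slices contribute at most $c\bar M^2(y_{(n+1-c)})$. Both bounds are $o_P(\sqrt{nc})$ uniformly in $c$. The left piece is handled symmetrically. ∎

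Let $\mathbf m$ and $\mathbf e$ be the $n\times p$ matrices with rows $m_i^\top$ and $\varepsilon_i^\top$. Given $\pi$, let $A_\pi$ be block diagonal, with block $\frac c{c-1}(I-c^{-1}\mathbf 1\mathbf 1^\top)$ for each slice of size $c\ge2$. The slicing estimator is $\Lambda_n(\pi)=n^{-1}(\mathbf m+\mathbf e)^\top A_\pi(\mathbf m+\mathbf e)$, and

$$\sqrt n\{\Lambda_n(\pi)-\Lambda_n^\circ\}=U(\pi)+\Psi(A_\pi),\tag{3.3}$$

where
$$U(\pi)=n^{-1/2}\mathbf e^\top(A_\pi-I)\mathbf e,\qquad \Psi(B)=n^{-1/2}(\mathbf m^\top B\mathbf m+\mathbf m^\top B\mathbf e+\mathbf e^\top B\mathbf m).$$

The matrix $A_\pi-I$ has zero diagonal, and its other entries within a slice of size $c$ equal $-1/(c-1)$. The terms $\varepsilon_i\varepsilon_{i'}^\top+\varepsilon_{i'}\varepsilon_i^\top$ for distinct pairs $i<i'$ are conditionally orthogonal. If $c(i)$ denotes the size of the slice containing $i$, then for any symmetric $B$ determined by the responses,

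$$E_y\|U(\pi)\|^2\le\frac2n\sum_i\frac{w_i^2}{c(i)-1},\qquad E_y\|n^{-1/2}\mathbf m^\top B\mathbf e\|^2\le\frac{\max w_i}n\|B\mathbf m\|^2.\tag{3.4}$$

We have $\|\mathbf m^\top A_\pi\mathbf m\|\le2SS(\pi)$ and $\|A_\pi\mathbf m\|^2\le4SS(\pi)$. It follows that $\Psi(A_\pi)=o_P(1)$ whenever $SS(\pi)=o_P(\sqrt n)$.

**Lemma 2.** *Assume* (i). *Let $c_1,\dots,c_J\ge2$ be fixed, each dividing the next. Then*
$$\big(Z_n,(U(c_j))_{j\le J}\big)\xrightarrow{L}\big(Z,(W(1/(c_j-1)))_{j\le J}\big),$$
*where $Z\sim N(0,\Sigma)$ and $W$ is an independent Brownian motion in $\mathbb S$ with covariance $\Gamma$. Moreover, $\Gamma$ has a consistent positive semidefinite estimator $\hat\Gamma$.*

**Proof.** If $q\ge1$ and $E\|\varphi(y)\|^q<\infty$, then

$$n^{-1}\sum_{i<n}\|\varphi(y_{(i+1)})-\varphi(y_{(i)})\|^q=o_P(1).\tag{3.5}$$

This is clear for step functions with finitely many steps, and follows in general by approximation in $L^q$.

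Split $Z_n$ into $Z_n'=n^{-1/2}\sum(\varepsilon_i\varepsilon_i^\top-V_i)$ and $Z_n''=n^{-1/2}\sum(V_i-\Lambda)$. Given the responses, $(Z_n',(U(c_j))_j)$ is a sum of independent centered terms, one for each slice of size $c_J$. Each term is bounded by a constant times $n^{-1/2}\max(\|\varepsilon_i\|^2+w_i)$, the maximum being over its slice. By (i), the conditional Lindeberg sums tend to zero in expectation.

The conditional covariance of $Z_n'$ tends to $E\,\mathrm{Cov}(\varepsilon\varepsilon^\top|y)$, and $Z_n'$ is conditionally uncorrelated with each $U(c_j)$. The conditional covariance of $\varepsilon_i\varepsilon_{i'}^\top+\varepsilon_{i'}\varepsilon_i^\top$ is the operator $A\mapsto2(V_iAV_{i'}+V_{i'}AV_i)$. For $j\le k$, the sums $U(c_j)$ and $U(c_k)$ have $n(c_j-1)/2$ pairs in common. By (3.5) with $\varphi=V$ and $q=2$, their conditional covariance tends in probability to $\Gamma/(c_k-1)$.

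The conditional characteristic function thus converges in probability to a nonrandom Gaussian one. Since $Z_n''$ depends only on the responses and tends in law to $N(0,\mathrm{Cov}\,V(y))$, the first assertion follows.

For the second, let $\hat V_h=\frac12(x_{(2h)}-x_{(2h-1)})(x_{(2h)}-x_{(2h-1)})^\top$, where $x_{(i)}=m_i+\varepsilon_i$, and put
$$\hat\Gamma A=\frac4n\sum_{h\le n/4}(\hat V_{2h-1}A\hat V_{2h}+\hat V_{2h}A\hat V_{2h-1}).$$
The summands are conditionally independent. Each is bounded by a constant times the largest $\|x_{(i)}\|^4$ among its four observations. Truncation at a large constant therefore gives $\hat\Gamma-E_y\hat\Gamma=o_P(1)$. Finally,
$$2E_y\hat V_h=V_{2h-1}+V_{2h}+(m_{2h}-m_{2h-1})(m_{2h}-m_{2h-1})^\top.$$
Applying (3.5) to $V$ with $q=2$ and to $m$ with $q=4$ gives $E_y\hat\Gamma\to\Gamma$ in probability. ∎

**Proof of Theorem 1.** Combine (3.3) with Lemmas 1 and 2. ∎

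**Proof of Theorem 2(a).** The classes increase with $r$, so assume $1/2<r<3/4$. Start with slices of size $c=2\lceil\log n\rceil$. Split into consecutive pairs every slice containing one of the $\lfloor\sqrt n\rfloor$ smallest or largest responses. Call the resulting partition $\pi$.

The pairs contribute at most $SS(2)=o_P(\sqrt n)$ to $SS(\pi)$. By (3.1) and (3.2), the other slices contribute $c\{o(n^{2r-1})+o_P(n^{1/4})\}=o_P(\sqrt n)$. Only $o(n)$ observations are paired, so (3.4) and the integrability of $(\mathrm{tr}\,V)^2$ give $U(\pi)=o_P(1)$. Thus $\Lambda_n(\pi)$ attains $\delta_0$. To attain $\nu$, add $n^{-1/2}\xi$ for an independent $\xi\sim\nu$. ∎

### 3.2. Lower bounds

The space $\mathbb B_s$ contains the $C^1$ functions. It is closed under products, integration over $x$, and reciprocals of positive functions, because these operations are continuous in $\|\cdot\|_s$ and preserve $C^1$. So if $P\in\mathcal F_s$ has density $f$, then the marginal density $f_Y$ and the entries of $m$ and $\varepsilon\varepsilon^\top$ belong to $\mathbb B_s$ and depend continuously on $f$.

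In particular, each coordinate of $m$ is a Lipschitz function plus a function of norm at most $\eta$, for any $\eta>0$. Its variation over $k$ points is then at most $O(1)+\eta k^{1-s}$. Extending $m$ by constants outside $[0,1]$, we obtain $\mathcal F_s\subset\mathcal P_{1-s}$. It also follows that, for fixed $n$, the laws under $P$ of $R_n(P)$ and of $\sqrt n\{T_n-\Lambda(P)\}$ are weakly continuous in $P$.

If $P'$ is another member of $\mathcal F_s$, with inverse regression curve $m+d$, and $\varepsilon$ is still the residual under $P$, then

$$E_{P'}(\varepsilon\varepsilon^\top)=\Lambda(P')+E_{P'}(dd^\top).\tag{3.6}$$

The next lemma combines the random sign perturbation of Bickel and Ritov (1988) with a change of measure of the kind used by Efromovich and Low (1996a, b). Write $O^\eta$ for the closed $\eta$-neighbourhood of a set $O$.

**Lemma 3.** *Let $P\in\mathcal F_s$ have density $f$. There is a constant $C_P$ with the following property. For any $S\succeq0$, any $\lambda>0$ and all large $n$, there are finitely many $P_\omega\in\mathcal F_s$, with densities $f_\omega$, such that*
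$$\|f_\omega-f\|_s\le C_P\|S\|^{1/2}\lambda^sn^{s-1/4},\tag{3.7}$$
*and, for every Borel set $O\subset\mathbb S$ and every $\eta>0$,*
$$\liminf_nP\{R_n(P)\in O^\eta-S\}\ge e^{-C_P\|S\|^2/\lambda}\ \liminf_n\min_\omega\big[P_\omega\{R_n(P_\omega)\in O\}\big]^2.\tag{3.8}$$

**Proof.** Fix a smooth $\phi:R\to R^p$ supported in $(0,1)$ with $\int\phi\phi^\top=I$. Let $k=\lceil\lambda n\rceil$. For $\omega\in\{-1,1\}^k$ put
$$d_\omega(y)=n^{-1/4}S^{1/2}\sum_{l=0}^{k-1}\omega_l\phi(ky-l),\qquad f_\omega(y,x)=f(y,x)+3f_Y(y)x^\top d_\omega(y).$$
For large $n$ this is a positive density. The uniform law on $[-1,1]^p$ has mean zero and covariance $I/3$. Hence $P_\omega$ has marginal density $f_Y$ and inverse regression curve $m+d_\omega$. The supremum of $\|d_\omega\|$ is at most $C\|S\|^{1/2}n^{-1/4}$, and its Lipschitz constant is at most $k$ times such a bound. This gives (3.7).

Put $\varepsilon_\omega=\varepsilon-d_\omega(y)$. Then
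$$R_n(P)-R_n(P_\omega)=-n^{-1/2}\sum_i(\varepsilon_i\varepsilon_i^\top-\varepsilon_{\omega i}\varepsilon_{\omega i}^\top).$$
The summands are uniformly $O(n^{-1/4})$, and by (3.6) their mean under $P_\omega$ is $E(d_\omega d_\omega^\top)$. This mean does not depend on $\omega$. Since $f_Y$ is continuous, $\sqrt nE(d_\omega d_\omega^\top)\to S$. Thus, uniformly in $\omega$,

$$R_n(P)=R_n(P_\omega)-S+o_{P_\omega}(1).\tag{3.9}$$

The bumps have disjoint supports, so $\int f_\omega f_{\omega'}/f=1+\sum_l\omega_l\omega_l'b_l$ with $0\le b_l\le C\|S\|/(k\sqrt n)$. Let $\bar P$ be the uniform mixture of the product laws $P_\omega^n$. Then
$$E_P\Big(\frac{d\bar P}{dP^n}\Big)^2=E_{\omega,\omega'}\Big(1+\sum_l\omega_l\omega_l'b_l\Big)^n\le\prod_l\cosh(nb_l)\le e^{C_P\|S\|^2/\lambda}.$$
By the Cauchy–Schwarz inequality, $P^n(\mathcal A)\ge e^{-C_P\|S\|^2/\lambda}\bar P(\mathcal A)^2$ for every event $\mathcal A$, including events that involve auxiliary randomization. Together with (3.9), this proves (3.8). ∎

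**Proofs of Theorems 3(a) and 2(c).** Suppose that $T_n$ is root $n$ consistent throughout $\mathcal F_s$. The closed sets
$$\mathcal E_b=\{P:\ P(\|R_n(P)\|\le b)\ge9/10\text{ for all }n\},\qquad b=1,2,\dots,$$
cover $\mathcal F_s$. By Baire's theorem, the union of their interiors is open and dense. Let $P$ be interior to $\mathcal E_b$. We apply Lemma 3 with $O=\{z:\|z\|\le b\}$ and $\eta=1$.

If $s=1/4$, choose
$$\lambda=\delta/(1+\|S\|^2).\tag{3.10}$$
The bound (3.7) is then at most $C_P\delta^{1/4}$. For a small $\delta>0$ not depending on $S$, all the $P_\omega$ lie in $\mathcal E_b$. Taking $\|S\|=t+b+2$ in (3.8) proves Theorem 3(a).

If $r>3/4$, choose $0<s<1/4$ with $1-s\le r$, and take $\|S\|=2b+2$. Now (3.7) tends to zero for every fixed $\lambda$. Hence (3.8) gives $1/10\ge(9/10)^2\exp(-C_P\|S\|^2/\lambda)$ for every $\lambda$. This is false for large $\lambda$, which proves Theorem 2(c). ∎

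For Theorem 3(b) we use a standard consequence of Baire's theorem. See Pfanzagl (2003) for earlier category arguments in efficiency theory.

**Lemma 4.** *Let $\Phi_n$ be continuous maps from a Baire space to a metric space, converging pointwise to $\Phi$ on a residual set. Then, for every $P$ in a residual set, $\Phi_n(P')\to\Phi(P)$ as $n\to\infty$ and $P'\to P$ jointly.*

**Proof.** Let $\mathcal C_{kN}$ be the closed set on which $\Phi_n$ and $\Phi_{n'}$ are within $1/k$ for all $n,n'\ge N$. Remove from the convergence set the boundaries of all the $\mathcal C_{kN}$, which are nowhere dense. For each $k$, any remaining $P$ is interior to some $\mathcal C_{kN}$. By continuity of $\Phi_N$, the point $\Phi_n(P')$ is within $3/k$ of $\Phi(P)$ for $n\ge N$ and $P'$ near $P$. ∎

**Proof of Theorem 3(b).** Apply Lemma 4 to the laws of $\sqrt n\{T_n-\Lambda(P)\}$, and let $P$ belong to the resulting residual set. We first follow Bickel's proof of the convolution theorem of Hájek (1970); see Bickel, Klaassen, Ritov and Wellner (1993).

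For $A\in\mathbb S$, let $P_n$ have density $f(1+n^{-1/2}\langle A,\varepsilon\varepsilon^\top-\Lambda\rangle)$. Then $P_n\to P$ in $\mathcal F_{1/4}$, so $\sqrt n\{T_n-\Lambda(P_n)\}$ tends in law to $L_P$ under $P_n$. By (3.6), $\sqrt n\{\Lambda(P_n)-\Lambda(P)\}\to\Sigma A$. The log likelihood ratio is $\langle A,Z_n\rangle-\frac12\langle A,\Sigma A\rangle+o_P(1)$.

Let $(Z,R)$ be a subsequential limit of $(Z_n,R_n)$ under $P$. By Le Cam's third lemma, the characteristic function of $L_P$ satisfies
$$\hat L_P(B)=E\exp\{i\langle B,Z+R-\Sigma A\rangle+\langle A,Z\rangle-\tfrac12\langle A,\Sigma A\rangle\}.$$
The right side is entire in $A$. Substituting $A=i(B'-B)$ gives
$$Ee^{i\langle B',Z\rangle+i\langle B,R\rangle}=e^{-\langle B',\Sigma B'\rangle/2}\cdot\hat L_P(B)e^{\langle B,\Sigma B\rangle/2}.$$
So $R$ is independent of $Z$, and its law $\nu_P$ does not depend on the subsequence. Hence $R_n\xrightarrow{L}\nu_P$ and $L_P=N(0,\Sigma_P)*\nu_P$.

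Now apply Lemma 4 again, this time to the laws of $R_n(P)$, and let $P$ lie in both residual sets. Let $O$ be an open ball with $\nu_P(O)>0$. Choose a smaller open ball $O_1$ and $\eta>0$ such that $O_1^\eta\subset O$ and $\nu_P(O_1)=2a>0$. Then $P'\{R_n(P')\in O_1\}>a$ for all large $n$ and all $P'$ in a fixed neighbourhood of $P$.

With the choice (3.10) and a small $\delta$ not depending on $S$, this neighbourhood contains the laws of Lemma 3. Since $O_1^\eta-S$ is closed,
$$\nu_P(O-S)\ge\limsup_nP(R_n\in O_1^\eta-S)\ge a^2\exp\{-C_P\|S\|^2(1+\|S\|^2)/\delta\}.$$
This is (T). ∎

**Necessity in Theorem 2(b).** If (2.3) holds with $r=3/4$, then $N(0,\Sigma_P)*\nu=N(0,\Sigma_P)*\nu_P$ at some $P$ for which $\nu_P$ satisfies (T). A normal characteristic function has no zeros, so $\nu=\nu_P$. ∎

**Proof of Theorem 4.** Here $\Lambda=\mathrm{diag}(\Lambda_{11},2,\dots,p)$ with $\Lambda_{11}\le1$. The first assertion follows from Theorem 1 and the delta method. The coordinates $x_2,\dots,x_p$ have a known law and act as auxiliary randomization. The second assertion therefore follows from Theorem 3(b) for one covariate, since $\delta_0$ violates (T). ∎

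### 3.3. Estimators with a prescribed limit

It remains to prove sufficiency in Theorem 2(b). We threshold the differences between slicing estimators of sizes $2,4,8,\dots$, in the spirit of the block thresholding of Cai and Low (2005). This produces estimators whose excess errors have very thin tails. A randomized correction then gives the excess error the exact law $\nu$. Throughout, $P\in\mathcal P_{3/4}$.

**Step 1. Differences between slice sizes.** Let $J_n=\lfloor\log_4n\rfloor$ and $t_j=1/(2^j-1)$. After dropping fewer than $\sqrt n$ observations, which does not change $J_n$, we may assume that $2^{J_n}$ divides $n$.

We first add noise to make the covariance in Lemma 2 known. Let $u$ be uniform on $(0,1)$ and let $W'$ be a standard Brownian motion in $\mathbb S$, independent of each other and of the data. Put
$$\gamma=\lceil\|\hat\Gamma\|_{\rm op}+u\rceil,\qquad \tilde\Lambda_j=\Lambda_n(2^j)+n^{-1/2}(\gamma I-\hat\Gamma)^{1/2}W'(t_j).$$
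For almost every $u$, the integer $\gamma$ equals $\lceil\|\Gamma\|_{\rm op}+u\rceil$ with probability tending to one. We may therefore condition on $u$ and treat $\gamma$ as a constant. All tuning choices below depend only on $p$, $\nu$ and the observed $\gamma$.

By Lemmas 1 and 2, the variables $Z_n$ and $\sqrt n(\tilde\Lambda_j-\Lambda_n^\circ)$, $j\ge1$, converge in finite-dimensional law to $Z$ and $W(t_j)$. Here $W$ is independent of $Z$ and now has covariance $\gamma I$. Set
$$D_j=\sqrt n(\tilde\Lambda_{j+1}-\tilde\Lambda_j)\quad(1\le j<J_n),\qquad \Delta_j=W(t_{j+1})-W(t_j).$$
Write $D=D^+-D^-$ for the spectral decomposition of $D\in\mathbb S$ into positive and negative parts.

**Lemma 5.** *For every $\delta>0$,*
$$\lim_{J\to\infty}\limsup_nP\big(\|D_j^-\|>2^{-j/4}\text{ or }\|D_j^+\|>\delta2^{j/2}\text{ for some }J\le j<J_n\big)=0.$$

**Proof.** All $O_P$ and $o_P$ factors in this proof depend only on the responses and not on $j$. Let $\Pi_j$ be the projection that averages over slices of size $2^j$, and let $Q_j=\Pi_j-\Pi_{j+1}$, which is also a projection. The matrix $A_\pi$ for size $2^j$ is $(1+t_j)(I-\Pi_j)$. Hence
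$$D_j=(1+t_{j+1})\Psi(Q_j)+D_j',$$
where $D_j'$ is the sum of $U(2^{j+1})-U(2^j)$, the increment of the added noise, and $-(t_j-t_{j+1})\Psi(I-\Pi_j)$.

For $B=Q_j$ or $B=I-\Pi_j$, Lemma 1 gives $\|B\mathbf m\|^2\le SS(2^{j+1})\le o_P(1)\sqrt n\,2^{j/2}$. So the first term of $\Psi(B)$ has norm at most $o_P(1)2^{j/2}$. By (3.4), the norm of its other two terms has conditional mean at most $o_P(1)2^{j/4}$. Since $t_j\le2^{1-j}$, it follows, again using (3.4), that

$$E_y\|D_j'\|\le O_P(1)2^{-j/2}.\tag{3.11}$$

Thus $\|D_j\|$ is at most $o_P(1)2^{j/2}$ plus a variable of conditional mean at most $O_P(1)2^{j/4}$. Markov's inequality and summation over $j\ge J$ settle the assertion about $D_j^+$.

For the negative part, let $\Theta$ be the projection onto the column space of $Q_j\mathbf m$. Completing the square gives
$$\sqrt n\,\Psi(Q_j)=(Q_j\mathbf m+\Theta\mathbf e)^\top(Q_j\mathbf m+\Theta\mathbf e)-\mathbf e^\top\Theta\mathbf e.$$
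The projection $\Theta$ has rank at most $p$, and $\Theta\preceq\Pi_j$ implies $\Theta_{ii}\le2^{-j}$. Therefore
$$n^{-1/2}E_y\mathrm{tr}(\mathbf e^\top\Theta\mathbf e)=n^{-1/2}\sum_i\Theta_{ii}w_i\le\Big(p2^{-j}\,n^{-1}\sum_iw_i^2\Big)^{1/2}.$$
Since $\|D_j^-\|$ is the distance from $D_j$ to the positive semidefinite cone, this bound and (3.11) give $E_y\|D_j^-\|\le O_P(1)2^{-j/2}$. Markov's inequality and summation complete the proof. ∎

**Step 2. Thresholded estimators.** For $\ell=1,2,\dots$, define
$$\rho_{j\ell}(D)=D^+1\{2^{-j/4}<\|D^+\|\le2^{j/2}/\ell\},\qquad T_{n\ell}=\tilde\Lambda_1+n^{-1/2}\sum_{j<J_n}\{D_j-\rho_{j\ell}(D_j)\}.$$
Thus we discard a positive part when it is too large to ignore but small enough to be caused by bias.

Outside the event in Lemma 5 with $\delta=1/\ell$, the terms with $j\ge J$ have norm at most $2\cdot2^{-j/4}$. Each $\rho_{j\ell}$ is almost surely continuous at $\Delta_j$, and $W(t_1)+\sum_j\Delta_j=0$. Truncating the sums at $J$ and then letting $J\to\infty$, we obtain, in the product topology,

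$$\Big(Z_n,\big(\sqrt n(T_{n\ell}-\Lambda_n^\circ)\big)_{\ell\ge1}\Big)\xrightarrow{L}\big(Z,(-S_\ell)_{\ell\ge1}\big),\qquad S_\ell=\sum_j\rho_{j\ell}(\Delta_j).\tag{3.12}$$

The sequence $(S_\ell)$ is independent of $Z$.

For a constant $C$ depending on $\gamma$ and $p$,

$$P(\|\Delta_j\|>v)\le C\exp(-2^jv^2/C).\tag{3.13}$$

By the Borel–Cantelli lemma, only finitely many of the matrices $\zeta_j=\Delta_j^+1\{\|\Delta_j^+\|>2^{-j/4}\}$ are nonzero. Hence $S_\ell=0$ for all large $\ell$, almost surely.

Put $\sigma_\ell=\sum_j\|\rho_{j\ell}(\Delta_j)\|$. Let $\mathcal G_\ell$ be the $\sigma$-field generated by the matrices $\zeta_j1\{\|\zeta_j\|>2^{j/2}/\ell\}$, $j\ge1$. These $\sigma$-fields increase with $\ell$, and $S_1-S_\ell$ is $\mathcal G_\ell$-measurable.

**Lemma 6.** *For every $a>0$, the variable $E\{1(\sigma_\ell>0)\exp(a\sigma_\ell^4)\mid\mathcal G_\ell\}$ is bounded, for large $\ell$, by a constant that tends to zero as $\ell\to\infty$.*

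**Proof.** Given $\mathcal G_\ell$, the variable $\|\rho_{j\ell}(\Delta_j)\|$ is either zero or distributed as $\|\zeta_j\|$ conditioned to be at most $2^{j/2}/\ell$. In both cases it is stochastically smaller than $\|\zeta_j\|$. It vanishes unless $2^{3j/4}>\ell$. By (3.13),
$$P(\sigma_\ell>0\mid\mathcal G_\ell)\le\sum_{j:\,2^{3j/4}>\ell}C\exp(-2^{j/2}/C)\to0.$$

For $t\ge1$, let $j_0$ be the least $j\ge1$ with $2^{j/2}\ge\ell t/8$. The terms of $\sigma_\ell$ with $j<j_0$ sum to at most $(t/8)/(1-2^{-1/2})<t/2$. Also $\sum_{i\ge0}2^{-i/4}<8$. So $\sigma_\ell>t$ forces the term with index $j_0+i$ to exceed $2^{-i/4}t/16$ for some $i\ge0$. Consequently
$$P(\sigma_\ell>t\mid\mathcal G_\ell)\le\sum_{i\ge0}C\exp\{-2^{i/2}\ell^2t^4/(2^{14}C)\}\le C'\exp(-\ell^2t^4/C').$$
The conditional expectation in the lemma is at most
$$e^aP(\sigma_\ell>0\mid\mathcal G_\ell)+\int_1^\infty4at^3e^{at^4}C'e^{-\ell^2t^4/C'}\,dt,$$
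and the integral tends to zero by dominated convergence. ∎

**Step 3. The correction.** Suppose that $\nu$ satisfies (T), and let $\mathcal X$ be its support. Then $\mathcal X-S\subset\mathcal X$ for every $S\succeq0$. Write $O(z,\eta)$ for the open ball with center $z$ and radius $\eta$.

For integers $i,k\ge1$, cover the compact set $\{z\in\mathcal X:\|z\|\le k\}$ by finitely many open balls of radius $2^{-i-2}$ centered in $\mathcal X$. Applying (T) to these balls gives a constant $C_{ik}$ such that
$$\nu\{O(z-S,2^{-i-1})\}\ge\exp\{-C_{ik}(1+\|S\|^4)\}$$
for all $z$ in the compact set and all $S\succeq0$.

For $z\in\mathcal X$, let $\tau_i(z,dz')$ be the probability measure proportional to $(2^{-i}-\|z'-z\|)_+\,\nu(dz')$. It depends continuously on $z$. The preceding bound gives the inequality of measures

$$\tau_i(z-S,\cdot)\le2\exp\{C_{ik}(1+\|S\|^4)\}\,\nu\qquad(z\in\mathcal X,\ \|z\|\le k,\ S\succeq0).\tag{3.14}$$

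By Lemma 6 there are integers $\ell^*(i,k)$ such that

$$E\big[1(\sigma_\ell>0)\,2\exp\{C_{ik}(1+\sigma_\ell^4)\}\mid\mathcal G_\ell\big]\le2^{-i-2}\quad\text{for }\ell\ge\ell^*(i,k).\tag{3.15}$$

Fix $u_0\in(0,1)$ such that, almost surely, none of the numbers $\|S_1-S_\ell\|+u_0$ is an integer. Only countably many values of $u_0$ are excluded.

We now describe a procedure whose inputs are a point $\xi_0\in\mathcal X$ and a sequence $(Y_\ell)$. It will be run on the observed sequence $Y_\ell=\sqrt n(T_{n\ell}-T_{n1})$ and, for the analysis, on its limit $Y_\ell=S_1-S_\ell$. In both cases $Y_1=0$ and the sequence is eventually constant. In both cases, too, each increment $Y_{\ell+1}-Y_\ell$ is positive semidefinite and is either zero or of norm at least $1/(\ell+1)$.

1. Put $k_\ell=\lceil\|\xi_0\|\rceil+\lceil\|Y_\ell\|+u_0\rceil+1$ and $\ell_{-1}=0$. For $i\ge0$, let $\ell_i$ be the least $\ell>\ell_{i-1}$ with $\ell\ge\ell^*(i+1,k_\ell)$. It exists because $k_\ell$ is eventually constant.
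2. For $i\ge1$, put $G_i=Y_{\ell_i}-Y_{\ell_{i-1}}$. If $G_i=0$, set $\xi_i=\xi_{i-1}$. Otherwise draw $\xi_i$ from $\tau_i(\xi_{i-1}-G_i,\cdot)$.
3. Put $a_i=\xi_i-\xi_{i-1}+G_i$.

Then $\xi_i\in\mathcal X$, $\|a_i\|\le2^{-i}$, and

$$\xi_i=\xi_0+\sum_{h\le i}a_h-(Y_{\ell_i}-Y_{\ell_0}).\tag{3.16}$$

Since $0\preceq Y_{\ell_i}-Y_{\ell_0}\preceq Y_{\ell_i}$, this implies $\|\xi_i\|\le k_{\ell_i}$. Running the procedure on the observed sequence, we define the estimator

$$T_n=T_{n\ell_0}+n^{-1/2}\Big(\xi_0+\sum_{i\ge1}a_i\Big).\tag{3.17}$$

To find its limit law for fixed $\xi_0$, realize (3.12) as almost sure convergence by Skorokhod's theorem. By the choice of $u_0$, each $k_\ell$ eventually equals its limiting value. The same is true of each indicator $1(Y_{\ell+1}=Y_\ell)$, because of the gap $1/(\ell+1)$. So for any fixed $h$, the indices $\ell_0,\dots,\ell_h$ and the decisions whether to draw at the first $h$ steps eventually agree with those for the limiting sequence.

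By continuity of the $\tau_i$, the conditional law of $(a_1,\dots,a_h)$ converges. The remaining $a_i$ sum to at most $2^{-h}$ in norm. Hence, with the quantities on the right computed from the limiting sequence,

$$(Z_n,R_n)\xrightarrow{L}\Big(Z,\ -S_{\ell_0}+\xi_0+\sum_{i\ge1}a_i\Big)=(Z,\xi_\infty).\tag{3.18}$$

Here $\xi_\infty$ is the eventual value of $\xi_i$. The last equality follows from (3.16), since $Y_{\ell_i}-Y_{\ell_0}=S_{\ell_0}-S_{\ell_i}$ eventually equals $S_{\ell_0}$. The variable $\xi_\infty$ is independent of $Z$.

**Step 4. The starting law.** We continue with the limiting sequence and a fixed $\xi_0=z$. The event $\{\ell_{i-1}=\ell\}$ and the variable $k_\ell$ are $\mathcal G_\ell$-measurable. On that event, $\ell\ge\ell^*(i,k_\ell)$, $\|\xi_{i-1}\|\le k_\ell$ and $\|G_i\|\le\sigma_\ell$. Summing over $\ell$ and using (3.14) and (3.15), we get
$$P(G_i\ne0,\ \xi_i\in\cdot\,)\le2^{-i-2}\nu.$$

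If no draw is made, then $\xi_\infty=z$. Otherwise $\xi_\infty$ is the result of the last draw. The law of $\xi_\infty$ is therefore
$$\{1-q(z)\}\delta_z+\kappa(z,\cdot),$$
where $\kappa(z,\cdot)\le\sum_{i\ge1}2^{-i-2}\nu=\nu/4$ and $q(z)=\kappa(z,\mathcal X)\le1/4$.

For a probability measure $\mu$ on $\mathcal X$, define
$$\Phi(\mu)=\nu+q\mu-\int\kappa(z,\cdot)\,\mu(dz),$$
where $q\mu$ has density $q$ with respect to $\mu$. The last term is at most $\nu/4$ and has the same mass as $q\mu$. So $\Phi(\mu)$ is again a probability measure on $\mathcal X$. Moreover, $\Phi$ contracts total variation distance by a factor of at most $1/4+1/4$. It has a fixed point $\mu$, and the fixed point equation reads
$$(1-q)\mu+\int\kappa(z,\cdot)\,\mu(dz)=\nu.$$

Draw $\xi_0$ from this $\mu$, which depends only on $p$, $\nu$ and $\gamma$. Then $\xi_\infty$ has law $\nu$, whatever the value of $\gamma$. By (3.18), the estimator (3.17) satisfies (2.3) at every $P\in\mathcal P_{3/4}$. This completes the proof of Theorem 2. ∎
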